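# On the undecidability of supportedness under image space transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the objectives of a multiobjective problem can be replaced by strictly increasing functions of themselves so that the weighted sum approach finds every nondominated point. For three or more objectives we show that no algorithm answers this question, not even for bounded mixed-integer linear problems of fixed size, or for piecewise linear objectives of one variable in $[0,1]$. This holds for every class of component-wise transformations which contains the polynomial ones. Two positive results delimit the phenomenon. For two objectives and a compact image set, a suitable, possibly discontinuous transformation always exists. For bounded mixed-integer linear problems and weights from a compact set of positive vectors, the question is decidable if the transformations must have finite, positive one-sided derivatives. In that setting the $p$-th power transformation works whenever some monotone $\mathcal C^1$-diffeomorphism does.

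**Key words:** Transformation, multicriteria optimization, supportedness, undecidability, compromise approach

## 1 Introduction

We consider multiobjective problems

$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$

with $f:X\to\mathbb R^m$ and a nonempty compact image set $Y:=f(X)$. Composing each $f_j$ with a strictly increasing function does not change the efficient points, but it may change which of them minimize a weighted sum. This raises the following question.

**(Q)** *Are there strictly increasing functions $\varphi_1,\dots,\varphi_m$ such that every efficient point of MOP minimizes $\sum_j w_j\varphi_j(f_j(x))$ on $X$ for some weights $w>0$?*

The literature mainly offers sufficient conditions, and mostly for the shifted powers of the compromise approach. By [4], these reach a dense subset of the nondominated set if the exponent $p$ may vary. For finite $Y$ a single exponent suffices (see, e.g., [3]). In [5, 8, 9], powers and exponentials are shown to convexify sufficiently smooth nondominated surfaces.

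Neussel and Stein [11] prove that the efficiency-preserving $\mathcal C^1$-diffeomorphisms between open boxes are component-wise, and they ask for conditions under which a finite $p$ reaches all nondominated points. In [12] they characterize, under differentiability, the transformations which also preserve supportedness, and they study transformations which create it. In [13] they weaken the known assumptions for attainability by weighted norms.

The closest negative result is due to Kannai and Mantel [7]. They construct comprehensive sets in $\mathbb R^3$ which no continuous, strictly increasing rescaling of the axes makes convex. To our knowledge, it has not been studied whether the solvable instances of (Q) can be recognized.

We show that for $m\geqq3$ they cannot. We construct sets $Y_a$, $a\in\mathbb N$, which consist of a fixed number of line segments and differ in a single coordinate. If a certain machine accepts the input $a$, then (Q) is solved for $Y_a$ by polynomials. If it rejects $a$, then (Q) has no solution, even with discontinuous functions and zero weights. Hence (Q) is undecidable for polynomial, analytic, smooth, continuous and arbitrary transformations alike. Unlike in the undecidability of quadratic integer programming [6], all data are linear and all variables are bounded.

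The proof rests on critical points of the $\varphi_j$. Three segments with a common endpoint can force $\varphi_1$ to have a vanishing derivative at a given point, and three others can forbid this. Further segments pass vanishing derivatives on from point to point, and they can be arranged so that these points trace a computation.

Critical points are essential here. Suppose that the $\varphi_j$ must have finite, positive one-sided derivatives and that the weights must stay in a compact set of positive vectors. Then we decide (Q) for all bounded mixed-integer linear problems. With this restriction on the weights we also answer the question from [11] for these problems.

Section 2 fixes the terminology, and Section 3 treats the decidable cases. Section 4 provides the geometric building blocks, which Section 5 assembles to the main result, Theorem 5.5. Section 6 discusses what remains open.

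## 2 Preliminaries

We use the notation of [11]. In particular $[m]=\{1,\dots,m\}$, the relations $\leqq$ and $<$ are meant component-wise, and $y\le y'$ stands for $y\leqq y'$ and $y\ne y'$. We put $\mathbb R^m_>=\{w\mid w>0\}$ and $\mathbb R^m_\ge=\{w\mid 0\le w\}$. The open ball in the maximum norm is $B(y,r)$.

The set $Y_{nd}$ consists of the points $\bar y\in Y$ for which no $y\in Y$ satisfies $y\le\bar y$. By compactness, every $y\in Y$ satisfies $\bar y\leqq y$ for some $\bar y\in Y_{nd}$. A set with $Y=Y_{nd}$ is called an antichain. A utopia point $\widehat\alpha$ satisfies $\widehat\alpha<y$ for all $y\in Y$, and it defines the power transformation $\Phi^p(y)=((y_j-\widehat\alpha_j)^p)_{j\in[m]}$.

**Definition 2.1.** *A transformation of $Y$ is a map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ on an open box containing $Y$ whose components are strictly increasing, but not necessarily continuous. We call it*

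*(a) polynomial, if the $\varphi_j$ are polynomials which increase strictly on $\mathbb R$,*

*(b) regular, if the $\varphi_j$ have finite, positive left and right derivatives everywhere,*

*(c) a monotone $\mathcal C^1$-transformation, if the $\varphi_j$ have continuous, positive derivatives.*

Transformations with convex components are regular. Polynomial transformations need not be regular.

Definition 2.1 covers all order isomorphisms between open boxes. This is known (cf. [1], and [11, Th. 3.8] for diffeomorphisms). We include a short proof.

**Lemma 2.2.** *Let $\Phi$ be a bijection between open boxes in $\mathbb R^m$ with $y\le y'\Leftrightarrow\Phi(y)\le\Phi(y')$. Then, up to a permutation of its components, $\Phi$ is a continuous transformation.*

*Proof.* Fix $j$ and $s<t$. For $y_j=s$ and $y'_j=t$ the set $\{k\mid\Phi_k(y)<\Phi_k(y')\}$ is nonempty. It can only shrink when $y$ increases and $y'$ decreases. Hence the intersection $K_j(s,t)$ of these sets over all such $y,y'$ is nonempty.

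For $i\ne j$, points with $(y_i,y_j)=(s,t')$ and $(y'_i,y'_j)=(t,s')$ show that $K_i(s,t)$ and $K_j(s',t')$ are disjoint. The $m$ sets $\bigcup_{s<t}K_j(s,t)$ are thus distinct singletons. After a permutation, $y_j<y'_j$ implies $\Phi_j(y)<\Phi_j(y')$.

The same holds for $\Phi^{-1}$, necessarily with the identity permutation. So $\Phi_j$ is a strictly increasing function of $y_j$ alone. It is continuous since its range is an interval. □

**Definition 2.3.** *A transformation $\Phi$ supports $Y$ with weights in $W$ if each $\bar y\in Y_{nd}$ minimizes $\langle w,\Phi(\cdot)\rangle$ on $Y$ for some $w\in W$. We say that $\Phi$ supports $Y$ weakly, supports $Y$, or supports $Y$ uniformly, if $W$ can be chosen as $\mathbb R^m_\ge$, as $\mathbb R^m_>$, or as a compact subset of $\mathbb R^m_>$, respectively.*

It makes no difference whether one minimizes on $Y$ or on $Y_{nd}$. The next observation is the reason why convex components preserve supportedness (cf. [12]).

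**Lemma 2.4.** *Let $\bar y$ minimize $\sum_jw_j\varphi_j(y_j)$ on some set, where $w>0$. Suppose that numbers $s_j>0$ satisfy*
$$\widetilde\varphi_j(y_j)-\widetilde\varphi_j(\bar y_j)\geqq s_j\,(\varphi_j(y_j)-\varphi_j(\bar y_j)),\quad j\in[m],$$
*on this set. Then $\bar y$ also minimizes $\sum_j(w_j/s_j)\widetilde\varphi_j(y_j)$ there. Such $s_j$ exist if $\widetilde\varphi_j=\theta_j\circ\varphi_j$ with convex, strictly increasing $\theta_j:\mathbb R\to\mathbb R$.*

*Proof.* Multiply the inequalities by $w_j/s_j$ and add them. For the last assertion take subgradients of the $\theta_j$. □

We call $Y$ *polyhedral* if it is a finite union of polytopes, and *rational* if their vertices are rational. Image sets of bounded mixed-integer linear problems are polyhedral.

We use Tarski's theorem [16] that the truth of first-order sentences about the ordered field $\mathbb R$ is decidable.

## 3 Decidable cases

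### 3.1 Two objectives

The following result extends the familiar fact that two-person Pareto curves are ordinally equivalent (see, e.g., [15]).

**Proposition 3.1.** *Let $Y\subseteq\mathbb R^2$ be nonempty and compact.*

*(a) For some transformation, $Y_{nd}$ is the set of minimal points of $\varphi_1(y_1)+\varphi_2(y_2)$ on $Y$.*

*(b) Some continuous transformation supports $Y$ if and only if $Y_{nd}$ is closed.*

*Proof.* On $Y_{nd}$ we have $y_2=h_1(y_1)$ and $y_1=h_2(y_2)$ with bounded decreasing functions $h_1,h_2$. Extend them to nonincreasing functions on $\mathbb R$ and put $\varphi_j(t)=t-h_j(t)$. Then $\varphi_1(y_1)+\varphi_2(y_2)$ vanishes on $Y_{nd}$ and is therefore positive on the rest of $Y$. This shows (a). If $Y_{nd}$ is closed, the $h_j$ are continuous on compact sets, and linear interpolation gives continuous extensions.

Conversely, let a continuous $\Phi$ support $Y$. Assume that points $y^k\in Y_{nd}$ converge to some $\bar y$ which is dominated by $y^*\in Y$, say with $y^*_1<\bar y_1$. The normalized weights of the $y^k$ accumulate at some $w\in\mathbb R^2_\ge$, and $\bar y$ minimizes $\langle w,\Phi(\cdot)\rangle$. Comparison with $y^*$ yields $w_1=0$, so $\bar y$ minimizes $y_2$ on $Y$. But then $y^*$ dominates $y^k$ for large $k$, a contradiction. □

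### 3.2 Regular transformations

We begin with a sufficient condition in the spirit of [4, 8, 13].

**Lemma 3.2.** *Let $N$ be a compact antichain, $r>0$, and $W\subseteq\mathbb R^m_>$ finite. Suppose that each $y\in N$ minimizes $\langle w,\cdot\rangle$ on $N\cap B(y,r)$ for some $w\in W$. Then, for every utopia point, $\Phi^p$ supports $N$ uniformly for all sufficiently large $p$.*

*Proof.* We may assume $\widehat\alpha=0$, $N\subseteq[\varepsilon,R]^m$ and $W\subseteq[\varepsilon,1]^m$ with $\varepsilon>0$. For $y$ and its weight vector $w$ put $\widetilde w_j=w_jy_j^{1-p}$. By convexity, $y$ minimizes $\langle\widetilde w,\Phi^p(\cdot)\rangle$ on $N\cap B(y,r)$.

As $N$ is a compact antichain, there is an $\eta>0$ such that all $y,y'\in N$ with $y'\notin B(y,r)$ satisfy $y'_j\geqq y_j+\eta$ for some $j$. For such points
$$\langle\widetilde w,\Phi^p(y')-\Phi^p(y)\rangle=\sum_jw_jy_j\big((y'_j/y_j)^p-1\big)\geqq\varepsilon^2(1+\eta/R)^p-mR,$$
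which is positive for large $p$. For fixed $p$ the vectors $\widetilde w$ lie in a compact subset of $\mathbb R^m_>$. □

Now let $Y$ be polyhedral. By Fourier–Motzkin elimination, $Y_{nd}$ is a Boolean combination of half-spaces. So it is polyhedral if it is closed. In this case, for each $\bar y\in Y_{nd}$ the set
$$T(\bar y)=\{d\mid\bar y+td\in Y_{nd}\text{ for all small }t>0\}$$
is a finite union of polyhedral cones. Only finitely many different sets $T(\bar y)$ occur, and $Y_{nd}$ coincides with $\bar y+T(\bar y)$ on some ball $B(\bar y,r(\bar y))$.

For $\kappa\geqq1$ we put $L_\kappa(d)=(\max\{d_j,\kappa d_j\})_{j\in[m]}$ and consider the following condition.

$(T_\kappa)$ *The set $Y_{nd}$ is closed, and for all $\bar y\in Y_{nd}$ each $d\in T(\bar y)$ minimizes $\langle w,L_\kappa(\cdot)\rangle$ on $T(\bar y)$ for some $w>0$.*

**Theorem 3.3.** *Let $Y$ be polyhedral.*

*(a) Some monotone $\mathcal C^1$-transformation supports $Y$ uniformly if and only if $(T_1)$ holds. In this case $\Phi^p$ does so for all large $p$.*

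*(b) Some regular transformation supports $Y$ uniformly if and only if $(T_\kappa)$ holds for some $\kappa\geqq1$. In this case $\Phi^p\circ\Psi$ does so for all large $p$, where $\Psi$ has suitable convex, piecewise linear components and $\Phi^p$ is formed with a utopia point of $\Psi(Y)$.*

*(c) For rational $Y$ both conditions are decidable.*

*Proof.* "⇒": Let a regular $\Phi$ support $Y$ with weights in a compact set $W\subseteq\mathbb R^m_>$. Every limit of nondominated points minimizes some $\langle w,\Phi(\cdot)\rangle$ with $w\in W$. So $Y_{nd}$ is closed.

Let $d,d'\in T(\bar y)$, and let $w^t\in W$ belong to $\bar y+td$. We divide
$$\langle w^t,\Phi(\bar y+td')-\Phi(\bar y+td)\rangle\geqq0$$
by $t$ and pass to an accumulation point $w$ of $w^t$ for $t\downarrow0$. This shows that $d$ minimizes $\langle w,\Phi'(\bar y;\cdot)\rangle$ on $T(\bar y)$, where $\Phi'(\bar y;\cdot)$ is the directional derivative.

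If $\kappa\geqq\varphi_j'(\bar y_j+)/\varphi_j'(\bar y_j-)$ for all $j$, each component of $L_\kappa$ is a convex increasing function of the corresponding component of $\Phi'(\bar y;\cdot)$. Lemma 2.4 then yields the property in $(T_\kappa)$ for the set $T(\bar y)$. Since only finitely many such sets occur, one $\kappa$ serves all of them. In the $\mathcal C^1$ case we may take $\kappa=1$.

"⇐": Let $(T_\kappa)$ hold. The convex hull of $L_\kappa(T(\bar y))$ is a polyhedral cone. A linear function which is minimal at a relative interior point of a face is minimal on this face. Hence finitely many weight vectors suffice for each $T(\bar y)$.

Cover $Y_{nd}$ by finitely many balls $B(\bar y^i,r(\bar y^i)/2)$, and let $r$ be the smallest of their radii. Let $\psi_j$ be an increasing piecewise linear function whose slope is multiplied by $\kappa$ at each of the numbers $\bar y^i_j$. For each $i$, the components of $\Psi=(\psi_j)_j$ are convex, increasing, piecewise linear functions of those of $L_\kappa(\cdot-\bar y^i)$.

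By Lemma 2.4, each $y\in Y_{nd}$ therefore minimizes $\langle w,\Psi(\cdot)\rangle$ on $Y_{nd}\cap B(y,r)$ for one of finitely many $w>0$. Since $\Psi$ is bi-Lipschitz, Lemma 3.2 applies to $\Psi(Y_{nd})$. For $\kappa=1$ we take the identity as $\Psi$.

Finally, $(T_1)$ and the existence of some $\kappa$ with $(T_\kappa)$ are first-order sentences. This proves (c). □

## 4 Local effects of supportedness

In this section $m=3$, $\delta\in(0,1]$, and $\Phi$ is an arbitrary transformation.

**Definition 4.1.** *An increasing function $\varphi$ stalls at $x$ if $\varphi(x+t)-\varphi(x)=O(t^2)$ for $t\downarrow0$.*

**Lemma 4.2.** *Let $\Phi$ support an antichain $P$ with weights in $[\delta,1]^3$. Let $y,y'\in P$ satisfy $y_i<y'_i$ and $y_j\geqq y'_j$ for $j\ne i$. Then the numbers $\Delta_j=|\varphi_j(y'_j)-\varphi_j(y_j)|$ satisfy*
$$\delta\Delta_i\leqq\sum_{j\ne i}\Delta_j\leqq\Delta_i/\delta.$$

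*Proof.* The weights of $y$ satisfy $w_i\Delta_i\geqq\sum_{j\ne i}w_j\Delta_j$. Those of $y'$ satisfy the reverse inequality. □

We shall use two sets of three segments each,
$$P^+=\{t\,(1,0,-1),\ t\,(\tfrac34,\tfrac34,-1),\ t\,(0,1,-1)\mid t\in[0,1]\},$$
$$P^-=\{t\,(1,-1,0),\ t\,(1,-\tfrac12,-\tfrac12),\ t\,(1,0,-1)\mid t\in[0,1]\}.$$

**Example 4.3.** The sum $y_1+y_2+y_3$ vanishes on $P^-$. The function $y_1^3+\frac{37}{27}y_2^3+y_3^3$ vanishes on the first two segments of $P^+$ and is nonnegative on the third. Exchanging $y_1$ and $y_2$ covers the third segment. Thus both sets are antichains, the identity supports $P^-$ uniformly, and the cubes support $P^+$ uniformly.

The next two lemmas show that $P^+$ enforces stalling, while $P^-$ excludes it.

**Lemma 4.4.** *If $\Phi$ supports $P^+$ with weights in $[\delta,1]^3$, then $\varphi_1$ stalls at $0$.*

*Proof.* Put $A(t)=\varphi_1(t)-\varphi_1(0)$ and $B(t)=\varphi_2(t)-\varphi_2(0)$ for $t\in(0,1]$. The three points with parameter $t$ share their third coordinate. The weights of the middle one thus satisfy
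$$w_1A(3t/4)+w_2B(3t/4)\leqq\min\{w_1A(t),\,w_2B(t)\}.$$
We bound the left side from below and the right side from above by geometric means. For the increasing function $G=\sqrt{AB}$ this gives $G(3t/4)\leqq G(t)/2$. Since $1/2<(3/4)^2$, we obtain $G(t)=O(t^2)$.

Lemma 4.2, applied to the origin and the two outer points, yields
$$\delta A(t)\leqq\varphi_3(0)-\varphi_3(-t)\leqq B(t)/\delta.$$
Hence $A\leqq G/\delta$. □

**Lemma 4.5.** *If $\Phi$ supports $P^-$ with weights in $[\delta,1]^3$, then $\varphi_1$ does not stall at $0$.*

*Proof.* Put $A(t)=\varphi_1(t)-\varphi_1(0)$, $B(t)=\varphi_2(0)-\varphi_2(-t)$ and $C(t)=\varphi_3(0)-\varphi_3(-t)$. Let $0<t<t'\leqq1$, and let $w$ belong to the point $t(1,-1,0)$. Comparing this point with the origin and with $t'(1,-1,0)$ gives
$$\frac{B(t')-B(t)}{A(t')-A(t)}\leqq\frac{w_1}{w_2}\leqq\frac{B(t)}{A(t)}.$$
So $B/A$ is nonincreasing. By Lemma 4.2 its values lie in $[\delta,1/\delta]$, hence it has a finite, positive limit for $t\downarrow0$. The same is true of $C/A$.

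The weights of the middle point with parameter $t$ satisfy
$$w_2B(t/2)+w_3C(t/2)\geqq\max\{w_2B(t),\,w_3C(t)\}.$$
Division by the right side yields $B(t/2)/B(t)+C(t/2)/C(t)\geqq1$. Both summands equal $(1+o(1))A(t/2)/A(t)$.

Therefore $A(t/2)\geqq A(t)/3$ for all $t$ up to some $t_0>0$. This implies $A(2^{-l}t_0)\geqq3^{-l}A(t_0)$ for all $l\in\mathbb N$, which rules out $A(t)=O(t^2)$. □

## 5 Undecidability for three or more objectives

### 5.1 Counter machines and rules

A two-counter machine has two counters with values in $\mathbb N_0$, which we label by $b\in\{2,3\}$, and finitely many numbered instructions. Each instruction is final or has one of the forms

- increase counter $b$ and go to $j$,
- if counter $b$ is zero go to $j$, otherwise decrease it and go to $k$.

The run on input $a$ starts at instruction 1 with counter values $(a,0)$.

By Minsky's theorem [10, Ch. 14], for each partial recursive function $\chi$ there is such a machine which stops on input $2^e$ exactly if $\chi(e)$ is defined, and then has the counter values $(2^{\chi(e)},0)$. We apply this to a $\{0,1\}$-valued $\chi$ without a total recursive extension (see [14]) and append a test of the output. This yields a fixed machine $M$ with the final instructions *accept* and *reject* such that

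$$\text{no decidable set contains all accepted inputs and no rejected input.}\tag{5.1}$$

We may assume that no jump leads to instruction 1 and that $M$ empties both counters before it rejects.

As in [10], counter values $(i,j)$ are represented by the *code* $2^i3^j$. Later we pass to reciprocals of codes, a device familiar from undecidability proofs for timed games [2].

We describe the run by *rules*
$$u(c\xi)\wedge u'(c'\xi)\Rightarrow v(c''\xi)\tag{5.2}$$
with *states* $u,u',v$ and constants $c,c'\in\{1,2,3,6\}$, $c''\in\mathbb N$. A family of sets $Z_u\subseteq\mathbb R$ obeys (5.2) if, for every real $\xi\geqq2/3$, the relations $c\xi\in Z_u$ and $c'\xi\in Z_{u'}$ imply $c''\xi\in Z_v$. A single premise is understood to be listed twice.

The states are $S,I,G,F_2,F_3$ and one state $L_i$ for each instruction. The state of the instruction *reject* is also called $H$. With $b\in\{2,3\}$ and $b'=6/b$, the rules for input $a$ are the following.

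1. $S(\xi)\Rightarrow L_1(2^a\xi)$.
2. $L_1(\xi)\Rightarrow I(\xi)$, $\ I(2\xi)\Rightarrow I(\xi)$, and $I(\xi)\Rightarrow G(\xi)$.
3. $L_i(\xi)\Rightarrow G(\xi)$ for all $L_i\ne H$, and $G(\xi)\wedge G(6\xi)\Rightarrow G(b\xi)$.
4. $S(\xi)\Rightarrow F_b(\xi)$ and $F_b(\xi)\wedge G(b'\xi)\Rightarrow F_b(b'\xi)$.
5. $L_i(\xi)\Rightarrow L_j(b\xi)$, if instruction $i$ is of the first form.
6. $L_i(\xi)\wedge F_b(\xi)\Rightarrow L_j(\xi)$ and $L_i(b\xi)\wedge G(\xi)\Rightarrow L_k(\xi)$, if it is of the second form.

Let $(Z_u)$ be the least family which obeys these rules and satisfies $1\in Z_S$. Its elements are those derivable from $1\in Z_S$ by finitely many applications of the rules.

**Lemma 5.1.** *All $Z_u$ consist of positive integers, $Z_S=\{1\}$, and the premises of a rule only hold for integers $\xi$. If $M$ rejects $a$, then $1\in Z_H$, and otherwise $Z_H=\emptyset$. If $M$ accepts $a$, all $Z_u$ are finite.*

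*Proof.* We claim that the least family is the following one.

- $Z_S=\{1\}$, and $Z_I$ is the set of divisors of $2^a$.
- $Z_{L_i}$ is the set of codes with which the run visits instruction $i$.
- $Z_G$ is the set of divisors of all codes in the run.
- $Z_{F_b}$ is the set of elements of $Z_G$ which are not divisible by $b$.

This family obeys every rule, and it has the asserted properties. It remains to derive its elements. We show by induction along the run that the current code is derivable in its state $L_i$, and that all its divisors are derivable in $G$. By item 4, the divisors prime to $b$ are then derivable in $F_b$.

Items 1 and 2 cover the start of the run. Items 5 and 6 derive the next code. New divisors only arise when a code $b^\sigma b'^{\,\tau}$ is multiplied by $b$. They are the numbers $b^{\sigma+1}b'^{\,l}$, $l=\tau,\dots,0$. The first of them is the new code, which item 3 places in $G$. (The code at $H$ is $1$ and is in $G$ already.) The step from $l$ to $l-1$ is the second rule of item 3 with $\xi=b^\sigma b'^{\,l-1}$. □

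Finally, in each rule with $v\in\{u,u'\}$ we replace $v$ by a new state $v^*$, and we add the rule $v^*(\xi)\Rightarrow v(\xi)$. This leaves the old sets unchanged and gives $Z_{v^*}\subseteq Z_v$. So Lemma 5.1 remains true, and all rules now satisfy $v\notin\{u,u'\}$.

### 5.2 The image sets

Fix $m\geqq3$. The set $Y_a$ will be a finite union of *pieces* $5k+P$. Here the *position* $k\in\mathbb Z^m$ has coordinate sum zero, and the *shape* $P$ is a subset of $[-2,2]^m$. Vectors with three entries are padded with zeros. The interval $[5k_j-2,5k_j+2]$ is called *block $k_j$ of axis $j$*.

We identify the states with the numbers $1,\dots,\nu$. Each rule, and each of two further objects called source and sink, receives its own multiple $g$ of $2\nu$. A rule (5.2) contributes the pieces I, II and III of the following table, where $x$ runs through $[0,3/2]$. The source and the sink contribute one piece each.

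| piece | position | shape |
|---|---|---|
| I | $(v,\ g,\ -g-v)$ | $\{(x/c'',-x,-x)\}$ |
| II | $(u,\ g,\ -g-u)$ | $\{(x/c,-x,-x)\}$ |
| III | $(u',\ g+v-u',\ -g-v)$ | $\{(x/c',-x,-x)\}$ |
| source | $(S,\ g,\ -g-S)$ | $e_1+P^+$ |
| sink | $(H,\ g,\ -g-H)$ | $e_1+P^-$ |

Pieces with different $g$ use different blocks on axes 2 and 3. Since $v\notin\{u,u'\}$, each rule uses exactly two blocks on each of these axes. Pieces I and II share their block on axis 2, and pieces I and III share theirs on axis 3.

Let the integer $R$ exceed the absolute values of all entries of these positions. We add $m$ *anchors* with shape $\{0\}$ and positions $R(me_j-e)$, $j\in[m]$, where $e$ is the all-ones vector. This completes the definition of $Y_a$.

All positions are distinct and have the same coordinate sum. Therefore
$$\text{any two different positions }k,k'\text{ satisfy }k'_j\geqq k_j+1\text{ for some }j.\tag{5.3}$$
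As each shape is an antichain, so is $Y_a$.

The set $Y_a$ is a union of a fixed number of rational segments, if the anchors are counted as degenerate segments. The input $a$ only affects one coordinate of one endpoint, namely in piece I of the rule in item 1.

### 5.3 Nonexistence of transformations

**Lemma 5.2.** *If $M$ rejects $a$, no transformation supports $Y_a$ weakly.*

*Proof.* Assume that $\Phi$ does, and normalize all weights to sum one. We first bound them from below. Put
$$\varepsilon=\min_i\big(\varphi_i(3-5R)-\varphi_i(-5R)\big)>0,\qquad C=\max_i\big(\varphi_i(5R(m-1))-\varphi_i(-5R)\big).$$
Let $w$ belong to a point of $Y_a$ which is not an anchor. All coordinates of this point are at least $3-5R$. Comparing it with anchor $j$ gives $Cw_j\geqq\varepsilon(1-w_j)$. Hence $w\in[\delta,1]^m$ with $\delta=\varepsilon/(C+\varepsilon)$. The results of Section 4 thus apply, after a translation, to each piece in the table.

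We claim that $\varphi_1$ stalls at $5u+1/\zeta$ for all states $u$ and all $\zeta\in Z_u$. We use induction on the derivation of $\zeta$. For $1\in Z_S$ the claim is Lemma 4.4, applied to the source.

Now let a rule (5.2) be applied with $\xi$, and put $x=1/\xi$. By Lemma 5.1 we have $x\in(0,1]$. By the induction hypothesis $\varphi_1$ stalls at $5u+x/c$ and at $5u'+x/c'$. For small $t>0$ we apply Lemma 4.2 to the points with parameters $x$ and $x+t$. On piece II it gives
$$\Delta_2:=\varphi_2(5g-x)-\varphi_2(5g-x-t)=O(t^2),$$
and on piece III it gives
$$\Delta_3:=\varphi_3(-5g-5v-x)-\varphi_3(-5g-5v-x-t)=O(t^2).$$
These are exactly the increments of $\varphi_2$ and $\varphi_3$ on piece I. Hence
$$\varphi_1(5v+(x+t)/c'')-\varphi_1(5v+x/c'')\leqq(\Delta_2+\Delta_3)/\delta=O(t^2).$$
So $\varphi_1$ stalls at $5v+1/(c''\xi)$, and the claim is proved.

Since $M$ rejects $a$, we have $1\in Z_H$. Thus $\varphi_1$ stalls at $5H+1$. This contradicts Lemma 4.5, applied to the sink. □

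### 5.4 Existence of transformations

We call a function on a compact interval *tame* if near each point $x_0$ it is the product of $(x-x_0)^{2l}$, for some $l\in\mathbb N_0$, and a positive Lipschitz function. Sums and products of tame functions are tame. So are bounded quotients, after continuous extension. By compactness, a tame function has the form $Q^2\exp(\sigma)$ with a nonzero polynomial $Q$ and a Lipschitz function $\sigma$.

**Lemma 5.3.** *If $M$ does not reject $a$, then some transformation with continuously differentiable components on $\mathbb R$ supports $Y_a$ with finitely many positive weight vectors. If $M$ accepts $a$, the derivatives $\varphi'_j$ can be chosen tame on every compact interval.*

*Proof.* *Step 1: densities.* For each state $u\ne H$ we define $q_u(0)=0$ and
$$q_u(x)=x^2\min\{1,\operatorname{dist}(1/x,Z_u)\}^2,\qquad x\in(0,2],$$
with $\operatorname{dist}(\cdot,\emptyset)=+\infty$. For $H$ we put $q_H(x)=\min\{x,1\}^2$. As $Z_H=\emptyset$, this is bounded by the value of the general formula.

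Each $q_u$ is continuous and has at most countably many zeros. On $[1,2]$ we have $q_S(x)=(x-1)^2$ and $q_H(x)=1$. If $M$ accepts, then $Z_u$ is finite. In that case $q_u$ equals $x^2$ near $0$ and $(1-\zeta x)^2$ near $1/\zeta$ for $\zeta\in Z_u$, so it is tame.

*Step 2: an inequality for each rule.* For a rule (5.2) and $x\in[0,3/2]$ put
$$h(x)=\frac{q_u(x/c)}{c},\qquad h'(x)=\frac{q_{u'}(x/c')}{c'},\qquad h''(x)=\frac{q_v(x/c'')}{c''},$$
where the primes do not denote derivatives. We claim that some $K\geqq2$ satisfies
$$h''\leqq(K-1)(h+h')\tag{5.4}$$
for all rules. Note that $H$ occurs in no premise. Let $x>0$, $\xi=1/x\geqq2/3$, $d=\operatorname{dist}(c\xi,Z_u)$ and $d'=\operatorname{dist}(c'\xi,Z_{u'})$.

If $\max\{d,d'\}\geqq1/12$, then $h(x)+h'(x)\geqq x^2/(6^3\cdot12^2)$, whereas $h''(x)\leqq x^2$.

Otherwise there are $\xi_0,\xi'_0\in\frac16\mathbb Z$ with $c\xi_0\in Z_u$, $c'\xi'_0\in Z_{u'}$, $|\xi-\xi_0|=d/c<1/12$ and $|\xi-\xi_0'|<1/12$. This forces $\xi_0=\xi'_0\geqq2/3$. The rule yields $c''\xi_0\in Z_v$, and hence
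$$q_v(x/c'')\leqq(x/c'')^2(c''d/c)^2=q_u(x/c).$$
Thus $h''(x)\leqq6h(x)$ in this case, and (5.4) follows.

*Step 3: functions on the blocks.* For each block $k$ which is used on axis $j$ we define a function $\gamma_{j,k}$. For a state $u$ let
$$\gamma_{1,u}(x)=\int_0^xq_u,\qquad x\in[0,2].$$
For a rule let $\rho=h''/(h+h')$, which is defined outside a countable set and lies in $[0,K-1]$. For $x\in[0,3/2]$ put
$$\gamma_{2,g}(-x)=-\int_0^x\rho h,\qquad\gamma_{3,-g-u}(-x)=-\int_0^x(K-\rho)h,$$
$$\gamma_{3,-g-v}(-x)=-\int_0^x\rho h',\qquad\gamma_{2,g+v-u'}(-x)=-\int_0^x(K-\rho)h'.$$
The four integrands extend continuously by zero to the zeros of $h+h'$. They have at most countably many zeros, and they are tame if $M$ accepts. On the two blocks of the source on axes 2 and 3 we take $\gamma(t)=t^3/3$. On all remaining blocks we take $\gamma(t)=t$.

All these functions are continuously differentiable and strictly increasing. We extend their derivatives to $[-2,2]$, continuously and with positive values at the new points, keeping them tame if $M$ accepts. All derivatives are then positive at $\pm2$.

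For a piece with position $k$ consider the sums
$$\sum_j\lambda_j\gamma_{j,k_j}(z_j)\tag{5.5}$$
on its shape, with $\lambda_j=1$ for $j>3$.

- On piece I, the sum with $\lambda=(1,1,1)$ vanishes, because $h''=\rho h+\rho h'$.
- On pieces II and III, the sum with $\lambda=(K,1,1)$ vanishes.
- On the source and the sink, the values of $q_S$ and $q_H$ on $[1,2]$ put us in the situation of Example 4.3.

Thus each point of each shape minimizes (5.5) on this shape for one of finitely many $\lambda\in[1,K]^m$. For the anchors this is trivial.

*Step 4: gluing.* Choose $\eta>0$ with $|\eta\gamma_{j,k}|\leqq1/2$ on all used blocks. Put $\Lambda=4Km$ and
$$\varphi_j(5k+t)=\Lambda^k\big(1+\eta\gamma_{j,k}(t)\big),\qquad t\in[-2,2].$$
Since $\Lambda>3$, the values increase from each used block to the next. We fill the gaps with functions whose derivatives are positive and Lipschitz and match at the ends, and we continue affinely outside. This defines a transformation with the asserted regularity.

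Let $\bar y$ lie in the piece with position $k$, let $\lambda$ belong to $\bar y$, and put $w_j=\lambda_j\Lambda^{-k_j}$. By Step 3, $\bar y$ minimizes $\langle w,\Phi(\cdot)\rangle$ on its own piece, and the minimal value is at most $3Km/2$. On any other piece all summands are positive, and by (5.3) one of them is at least $\Lambda/2=2Km$. So $\bar y$ is a minimal point on all of $Y_a$. □

**Lemma 5.4.** *If $M$ accepts $a$, some polynomial transformation supports $Y_a$ uniformly.*

*Proof.* Take $\Phi$ from Lemma 5.3, a compact interval $J$ with $Y_a\subseteq J^m$, and a number $t_0<\min J$. On $J$ we have $\varphi'_j=Q_j^2\exp(\sigma_j)$ with polynomials $Q_j\neq0$ and Lipschitz functions $\sigma_j$. For a sufficiently large even $p$, the positive functions
$$s_j(t)=(t-t_0)^p\exp(-\sigma_j(t))$$
increase on $J$.

Let $\widetilde\varphi_j$ be an antiderivative of $Q_j(t)^2(t-t_0)^p$. This polynomial increases strictly on $\mathbb R$. For $t,\bar t\in J$, in either order, we have
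$$\widetilde\varphi_j(t)-\widetilde\varphi_j(\bar t)=\int_{\bar t}^ts_j\,\varphi_j'\ \geqq\ s_j(\bar t)\,(\varphi_j(t)-\varphi_j(\bar t)).$$
By Lemma 2.4, the polynomials support $Y_a$ with the weights $w_j/s_j(\bar y_j)$. These lie in a compact subset of $\mathbb R^m_>$. □

### 5.5 The main result

**Theorem 5.5.** *Let $m\geqq3$, and let $\mathcal T$ be any class of transformations which contains the polynomial ones. Then no algorithm decides whether the image set of a given problem MOP is supported by some $\Phi\in\mathcal T$. The same holds for weak and for uniform support. These assertions remain true if the input is restricted to either of the following families with rational data.*

*(a) Bounded mixed-binary linear problems with a fixed feasible set, in which only one coefficient of one objective varies.*

*(b) Problems with $X=[0,1]$ and continuous, piecewise linear objectives with fixed breakpoints, in which only one value at one breakpoint varies.*

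*Proof.* By Lemma 5.2 and Lemma 5.4, for each of the three notions of support, the set
$$\{a\mid\text{some }\Phi\in\mathcal T\text{ supports }Y_a\}$$
contains all accepted inputs and no rejected input. By (5.1) it is undecidable. It remains to realize $Y_a$ in the two families. Write $Y_a$ as the union of the segments from $y^i$ to $z^i$, $i\in[l]$.

For (a) we take $f(\lambda,\mu,\beta)=\sum_i(\lambda_iy^i+\mu_iz^i)$ with the constraints $\lambda,\mu\geqq0$, $\lambda+\mu=\beta\in\{0,1\}^l$ and $\sum_i\beta_i=1$. The image set is $Y_a$.

For (b) choose a rational point $\widehat\omega$ with $y<\widehat\omega$ for all $y\in Y_a$ and all $a$. Let $f$ run through the polygonal path
$$y^1,\ z^1,\ \widehat\omega,\ y^2,\ z^2,\ \widehat\omega,\ \dots,\ y^l,\ z^l.$$
The additional points are dominated, so the nondominated set is $Y_a$. The polynomials from Lemma 5.4 increase strictly on all of $\mathbb R$, so both lemmas carry over to this image set. □

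For arbitrary and for continuous transformations, Proposition 3.1 shows that the bound $m\geqq3$ is sharp. Theorem 3.3 does not conflict with Theorem 5.5, because the polynomials from Lemma 5.4 have critical points.

**Corollary 5.6.** *Let $m\geqq3$.*

*(a) There is no computable function $D$ such that every set $Y_a$ which is supported by a polynomial transformation is supported by one of degree at most $D(a)$.*

*(b) Let $\mathcal T$ contain all transformations with continuously differentiable components. Then the rational polyhedral sets which are supported by some $\Phi\in\mathcal T$ are not recursively enumerable.*

*Proof.* (a) The existence of a supporting polynomial transformation of a given maximal degree is a first-order sentence. A computable bound $D$ and Tarski's theorem would thus decide the polynomial case, contrary to Theorem 5.5.

(b) By Lemma 5.2 and Lemma 5.3, some $\Phi\in\mathcal T$ supports $Y_a$ exactly if $M$ does not reject $a$. The set of rejected inputs is recursively enumerable and, by (5.1), undecidable. So its complement is not recursively enumerable. □

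Part (b) concerns the search for sufficient conditions. Any recursively enumerable list of sufficient conditions for (Q), each of which can be verified by an algorithm, misses some bounded mixed-integer linear problem for which (Q) has a solution.

## 6 Conclusions

Whether a transformation can make the weighted sum approach complete cannot be decided for three objectives, even when the data are linear and bounded. The difficulty disappears for two objectives if arbitrary or continuous transformations are allowed. For polyhedral image sets and uniform support it also disappears if the transformations are regular. The $p$-th power transformation, preceded if necessary by a piecewise linear one, is then as strong as any other.

Three questions remain open. First, Theorem 3.3 needs polyhedral sets and uniform support, and it does not settle the question from [11] without these assumptions. Second, the sets $Y_a$ are one-dimensional, and it would be interesting to know which geometric conditions on $Y_{nd}$ restore decidability for polynomial transformations. Third, we have studied supportedness, and our construction does not address the stronger requirement that the transformed upper image set be convex.
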